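# Exact Step Size Conditions for Relaxed Extragradient-Like Methods for a General System of Generalized Mixed Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** The constants $\lambda,\mu$ in the general system of generalized mixed equilibria of Ceng and Petruşel are also the step sizes of their two algorithms. We determine which variable steps $\lambda_n,\mu_n$ can replace them. The constraint set is bounded, the Hilbert space has dimension at least two, and the steps stay in a compact subset of the usual open range. The first algorithm converges weakly to a solution for all data and all admissible control sequences if and only if
$$\sum_n\Big|\frac{\lambda_n}{\mu_n}-\frac{\lambda}{\mu}\Big|<\infty\qquad\text{and}\qquad\sum_n(\mu_n-\mu)^2<\infty .$$
We also give the exact condition for strong convergence of the second algorithm, and extend the weak criterion to forward-backward cycles of any length $m\ge2$. Necessity is proved for each individual step sequence, using gradients of convex functions in the plane.

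*Mathematics Subject Classification*: 47J25, 47H05, 47H09, 49J40.

*Key words and phrases*: System of generalized mixed equilibria, Variable step size, Gap vector, Strict pseudocontraction, Necessary and sufficient condition.

## 1. Introduction

Throughout, $H$ is a real Hilbert space with $\dim H\ge2$, and $C\subset H$ is nonempty, bounded, closed and convex. A mapping $A:C\to H$ is $\alpha$-inverse strongly monotone, where $\alpha>0$, if
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\quad\forall x,y\in C.$$
A mapping $S:C\to C$ is a $k$-strict pseudocontraction, where $0\le k<1$, if
$$\|Sx-Sy\|^2\le\|x-y\|^2+k\|(I-S)x-(I-S)y\|^2,\quad\forall x,y\in C.$$
Every bifunction $\Theta:C\times C\to\mathbf R$ below is assumed to satisfy:

- (H1) $\Theta(x,x)=0$;
- (H2) $\Theta(x,y)+\Theta(y,x)\le0$;
- (H3) $\Theta(\cdot,y)$ is weakly upper semicontinuous;
- (H4) $\Theta(x,\cdot)$ is convex and lower semicontinuous.

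Fix $\alpha,\beta>0$ and $(\lambda,\mu)\in(0,2\alpha)\times(0,2\beta)$. Take bifunctions $F,G$, lower semicontinuous convex functions $\phi,\psi:C\to\mathbf R$, and mappings $A,B:C\to H$ that are inverse strongly monotone with constants $\alpha$ and $\beta$. Ceng and Petruşel [1] studied the following system for $(\bar x,\bar y)\in C\times C$:
$$\begin{cases}F(\bar x,x)+\phi(x)-\phi(\bar x)+\langle A\bar y,x-\bar x\rangle+\frac1\lambda\langle\bar x-\bar y,x-\bar x\rangle\ge0,&\forall x\in C,\\ G(\bar y,y)+\psi(y)-\psi(\bar y)+\langle B\bar x,y-\bar y\rangle+\frac1\mu\langle\bar y-\bar x,y-\bar y\rangle\ge0,&\forall y\in C.\end{cases}\tag{1.1}$$
The case $\phi=\psi=0$ is due to Ceng and Yao [2]. Setting also $F=G=0$ gives the system of variational inequalities of Ceng, Wang and Yao [3], which for $A=B$ goes back to Verma [4].

Write $\Xi_{\lambda,\mu}$ for the set of first components of solutions of (1.1). By *data* we mean $C,F,G,\phi,\psi,A,B$ as above, together with a $k$-strict pseudocontraction $S:C\to C$ such that
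$$K:=\operatorname{Fix}(S)\cap\Xi_{\lambda,\mu}\ne\emptyset.$$

We state the algorithms of [1] with variable steps. **The sequence $\{(\lambda_n,\mu_n)\}$ is always assumed to lie in a compact subset of $(0,2\alpha)\times(0,2\beta)$.** Starting from $x_0\in C$, and using the resolvents of Lemma 2.1, put
$$\begin{cases}z_n=T^{(G,\psi)}_{\mu_n}(x_n-\mu_nBx_n),\\ v_n=T^{(F,\phi)}_{\lambda_n}(z_n-\lambda_nAz_n),\\ x_{n+1}=\beta_nx_n+\gamma_nv_n+\delta_nSy_n,\end{cases}\tag{1.2}$$
where $y_n$ is chosen in one of two ways.

**Algorithm I.** Here $Q:C\to H$ is Lipschitz and $y_n=T^{(F,\phi)}_{\lambda_n}[\alpha_nQx_n+(1-\alpha_n)(z_n-\lambda_nAz_n)]$.

**Algorithm II.** Here $Q:C\to C$ is a $\rho$-contraction and $y_n=\alpha_nQx_n+(1-\alpha_n)v_n$.

The control sequences $\alpha_n,\beta_n,\gamma_n,\delta_n$ lie in $[0,1]$ and satisfy
$$\beta_n+\gamma_n+\delta_n=1,\quad(\gamma_n+\delta_n)k\le\gamma_n,\quad\liminf_n\beta_n>0,\quad\liminf_n\delta_n>0.\tag{1.3}$$
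For constant steps the following is known. Its second part extends a theorem of Yao, Liou and Kang [5].

**Theorem 1.1** ([1, Theorems 3.1 and 4.1]). *Suppose that $(\lambda_n,\mu_n)\equiv(\lambda,\mu)$, that (1.3) holds, and that the successive differences of $\gamma_n/(1-\beta_n)$ tend to zero.*

(i) *If $\sum\alpha_n<\infty$, then Algorithm I converges weakly to a point of $K$.*

(ii) *If $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\rho<\frac12$ and $\gamma_n<(1-2\rho)\delta_n$, then Algorithm II converges strongly to the point $x^*=P_KQx^*$.*

For a single variational inequality, the step may move freely in a compact subinterval of $(0,2\alpha)$; see Takahashi and Toyoda [6]. In [2] the step for an auxiliary equilibrium problem varies, while the two steps for the system are frozen. The solutions of a system depend on its steps, so it is natural to ask:

*For exactly which sequences $(\lambda_n,\mu_n)$ does Theorem 1.1 remain true?*

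General results on nonstationary iterations [7, 8, 9] use a common fixed point or summable errors. Treating the change of steps as an error gives the sufficient condition $\sum(|\lambda_n-\lambda|+|\mu_n-\mu|)<\infty$. The relocated iterations of [10, 11] allow moving fixed point sets, but they insert a correction that maps these sets bijectively onto one another. For (1.1) such a bijection need not exist (Remark 3.1).

Our answer is expressed by the quantity
$$\varepsilon_n=\Big|\frac{\lambda_n}{\mu_n}-\frac\lambda\mu\Big|+(\mu_n-\mu)^2.\tag{1.4}$$
Part (i) remains true for all data and controls exactly when $\sum\varepsilon_n<\infty$ (Theorem 3.1). For a given $\{\alpha_n\}$, part (ii) remains true exactly when the sums of $\varepsilon_n$ over windows of $\alpha_n$-length one tend to zero (Theorem 4.1). The restrictions in Theorem 1.1 on $\gamma_n/(1-\beta_n)$ and on $\gamma_n/\delta_n$ beyond (1.3) are not needed, and any $\rho<1$ is allowed.

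Thus an error in the ratio of the steps counts to first order, while an error in their common scale counts to second order. For example, in Algorithm I one may take $(\lambda_n,\mu_n)=(1+n^{-2/3})(\lambda,\mu)$ for large $n$. The much closer choice $(\lambda,\mu+n^{-1})$ can destroy convergence, and so can $(1+n^{-1/2})(\lambda,\mu)$.

Several ideas in the proofs have precedents. The gap vector $\bar y-\bar x$ appears for two resolvents in [12]. Cancellation of first order terms around a cycle is familiar for vanishing steps [13, 14]. Our divergent examples use slopes that alternate from one scale to the next, as does the counterexample of Cominetti, Roshchina and Williamson [15] for vanishing relaxation. The window condition is of Kushner–Clark type [16], and the subsequence argument in Section 4 is in the spirit of Maingé [17].

## 2. Preliminaries

The first three lemmas are known.

**Lemma 2.1** ([18]; see [1, Lemma 2.1]). *Let $\Theta$ satisfy (H1)–(H4), let $\varphi:C\to\mathbf R$ be convex and lower semicontinuous, and let $r>0$. For each $x\in H$ there is exactly one point $z=T_r^{(\Theta,\varphi)}x\in C$ such that*
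$$\Theta(z,y)+\varphi(y)-\varphi(z)+\tfrac1r\langle y-z,z-x\rangle\ge0,\quad\forall y\in C.$$
*The mapping $T_r^{(\Theta,\varphi)}$ is firmly nonexpansive, and $T_r^{(0,0)}$ is the metric projection $P_C$.*

**Lemma 2.2** ([19]). *If $S:C\to C$ is a strict pseudocontraction, then $\operatorname{Fix}(S)$ is closed and convex. If $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$, then $Sx=x$.*

**Lemma 2.3** ([20]). *Let $D\subset H$ be nonempty. If $\lim\|x_n-p\|$ exists for every $p\in D$, and all weak cluster points of $\{x_n\}$ lie in $D$, then $\{x_n\}$ converges weakly to a point of $D$.*

Define
$$W_{\lambda,\mu}=T_\lambda^{(F,\phi)}(I-\lambda A)\,T_\mu^{(G,\psi)}(I-\mu B).$$
By Lemma 2.1, $\Xi_{\lambda,\mu}=\operatorname{Fix}(W_{\lambda,\mu})$, and the second component of a solution is $\bar y=T_\mu^{(G,\psi)}(\bar x-\mu B\bar x)$. In (1.2) we have $v_n=W_{\lambda_n,\mu_n}x_n$.

The next inequality compares two steps of different lengths.

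**Lemma 2.4.** *Let $D:C\to H$ be $\kappa$-inverse strongly monotone, let $r,r'\in(0,2\kappa)$, and put $\tau=r'/r-1$. For $x,p\in C$ set*
$$x^+=T_{r'}^{(\Theta,\varphi)}(x-r'Dx),\quad p^+=T_r^{(\Theta,\varphi)}(p-rDp),\quad a=x-p,\quad a^+=x^+-p^+.$$
*Then*
$$\|a^+\|^2\le\|a\|^2-\Big(1-\frac{r'}{2\kappa}\Big)\|a-a^+\|^2+2\tau\langle p^+-p,a^+\rangle.\tag{2.1}$$

*Proof.* Test the inequality defining $x^+$ at $p^+$, and the one defining $p^+$ at $x^+$. Add them, use (H2), and multiply by $r'$. With $\Delta=Dx-Dp$, this gives
$$\langle a-a^++\tau(p^+-p)-r'\Delta,\;a^+\rangle\ge0.$$
Now (2.1) follows from $2\langle a-a^+,a^+\rangle=\|a\|^2-\|a^+\|^2-\|a-a^+\|^2$ and
$$-\langle\Delta,a^+\rangle\le-\kappa\|\Delta\|^2+\|\Delta\|\,\|a-a^+\|\le\frac{\|a-a^+\|^2}{4\kappa}.\qquad\blacksquare$$

Taking $r'=r$ shows that each step is nonexpansive. Hence $\Xi_{\lambda,\mu}$ is closed and convex, and it is nonempty by the Browder–Göhde–Kirk theorem. Taking $x=p$ gives $\|a^+\|\le2|\tau|\operatorname{diam}C$. Therefore, for $(\lambda',\mu')\in(0,2\alpha)\times(0,2\beta)$,
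$$\sup_{x\in C}\|W_{\lambda',\mu'}x-W_{\lambda,\mu}x\|\le2\operatorname{diam}C\,\big(|\lambda'/\lambda-1|+|\mu'/\mu-1|\big).\tag{2.2}$$

We shall use the relative errors
$$\sigma_n=\frac{\lambda_n}\lambda-1,\qquad\tau_n=\frac{\mu_n}\mu-1,\qquad\eta_n=\tau_n-\sigma_n=\frac{\mu_n}{\lambda}\Big(\frac\lambda\mu-\frac{\lambda_n}{\mu_n}\Big).$$
Each of $\varepsilon_n$ and $|\eta_n|+\tau_n^2$ is bounded by a constant multiple of the other. Below, $c$ and $M$ denote positive constants, independent of $n$, whose values may change.

**Lemma 2.5.** *Let $(p,q)$ solve (1.1), and put $g=q-p$. For $x_n\in C$ and $z_n,v_n$ as in (1.2),*
$$\|v_n-p\|^2\le\|x_n-p\|^2-c\big(\|z_n-x_n-g\|^2+\|v_n-x_n\|^2\big)+M\varepsilon_n.\tag{2.3}$$
*Moreover, $g$ is the same for all solutions of (1.1).*

*Proof.* Put $a=x_n-p$, $a'=z_n-q$, $a''=v_n-p$ and
$$c_*=\inf_n\min\Big\{1-\frac{\lambda_n}{2\alpha},\,1-\frac{\mu_n}{2\beta}\Big\}>0.$$
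Two applications of Lemma 2.4 give
$$\|a''\|^2\le\|a\|^2-c_*\big(\|a-a'\|^2+\|a'-a''\|^2\big)+2\tau_n\langle g,a'\rangle-2\sigma_n\langle g,a''\rangle.$$
The last two terms together equal
$$2\tau_n\langle g,a'-a''\rangle+2\eta_n\langle g,a''\rangle\le\frac{c_*}2\|a'-a''\|^2+\frac2{c_*}\|g\|^2\tau_n^2+2|\eta_n|\,\|g\|\operatorname{diam}C.$$
Since $\|a-a'\|^2+\|a-a''\|^2\le3(\|a-a'\|^2+\|a'-a''\|^2)$, we obtain (2.3) with $c=c_*/6$.

For the last assertion, use constant steps and $x_n\in\Xi_{\lambda,\mu}$. Then $v_n=x_n$ and $\varepsilon_n=0$, so (2.3) forces $z_n-x_n=g$. ∎

**Lemma 2.6.** *Let (1.2) and (1.3) hold with arbitrary points $y_n\in C$. Put*
$$R_n=\|z_n-x_n-g\|^2+\|v_n-x_n\|^2+\|x_{n+1}-x_n\|^2.$$

(i) *For $p\in K$ and all large $n$,*
$$\begin{aligned}\|x_{n+1}-p\|^2\le{}&\|x_n-p\|^2-cR_n+M\varepsilon_n\\&+2\delta_n\big(\langle y_n-v_n,y_n-p\rangle+\|y_n-v_n\|\,\|y_n-Sy_n\|\big).\end{aligned}\tag{2.4}$$

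(ii) *Suppose that $\varepsilon_n$, $R_n$ and $y_n-v_n$ tend to zero along a subsequence. Along that subsequence, $y_n-x_n\to0$, $y_n-Sy_n\to0$, and every weak cluster point of $\{x_n\}$ lies in $K$.*

*Proof.* (i) We omit the index $n$. For large $n$ we have $w=\gamma+\delta>0$; put $t=(\gamma v+\delta Sy)/w$. Since $\gamma/w\ge k$,
$$\begin{aligned}w\|t-p\|^2&=\gamma\|v-p\|^2+\delta\|Sy-p\|^2-\frac{\gamma\delta}{w}\|v-Sy\|^2\\&\le\gamma\|v-p\|^2+\delta\|y-p\|^2+\delta k\big(\|y-Sy\|^2-\|v-Sy\|^2\big)\\&\le w\|v-p\|^2+2\delta\big(\langle y-v,y-p\rangle+\|y-v\|\,\|y-Sy\|\big).\end{aligned}$$
The last line uses $\|a\|^2-\|b\|^2\le2\langle a-b,a\rangle$ twice. Also,
$$\|x_{n+1}-p\|^2=\beta_n\|x_n-p\|^2+w\|t-p\|^2-\frac{\beta_n}{w}\|x_{n+1}-x_n\|^2.$$
Combining these relations with (2.3) and (1.3) gives (2.4).

(ii) Clearly $y_n-x_n\to0$. The identity
$$\delta_n(Sy_n-x_n)=x_{n+1}-x_n-\gamma_n(v_n-x_n)$$
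then gives $y_n-Sy_n\to0$. By (2.2), $x_n-W_{\lambda,\mu}x_n\to0$. Apply Lemma 2.2 to $S$ and to $W_{\lambda,\mu}$. ∎

## 3. Weak Convergence Theorem

Identify a two-dimensional subspace of $H$ with $\mathbf R^2$, with coordinates $(u,s)$, and put $\mathbf e=(0,1)$. We call data *planar* if:

- $C$ is a rectangle in $\mathbf R^2$;
- $F=G=0$, $\phi=\psi=0$ and $S=I$, with $k=0$;
- $A,B:C\to\mathbf R^2$ are gradients of convex functions, inverse strongly monotone with the prescribed constants $\alpha,\beta$.

For planar data both resolvents equal $P_C$. We prepare two families of such data.

**Lemma 3.1.** (i) *For any two distinct pairs $(\lambda,\mu),(\lambda',\mu')\in(0,2\alpha)\times(0,2\beta)$, there are planar data with $0\in C$ and $\Xi_{\lambda,\mu}\cap\Xi_{\lambda',\mu'}=\emptyset$.*

(ii) *If $x_n\to\bar x$ and $v_n-x_n\to0$, then $\bar x\in\Xi_{\lambda',\mu'}$ for every cluster point $(\lambda',\mu')$ of the steps.*

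*Proof.* Choose $a\ge\alpha$ with $a\mu/\lambda-\mu\ne a\mu'/\lambda'-\mu'$. This is possible because the two sides are different affine functions of $a$. Let $Ax=x/a$, $B\equiv-\mathbf e$ and $C=[-L,L]^2$.

Since $|1-\lambda/a|<1$, the mapping $W_{\lambda,\mu}$ is a contraction. For large $L$ its fixed point is $(a\mu/\lambda-\mu)\mathbf e$. The same holds for $(\lambda',\mu')$, which proves (i). Part (ii) follows from (2.2). ∎

Let $\mathcal H$ be the class of $C^2$ functions $h$ on $\mathbf R\setminus\{0\}$ such that $|h(t)|$, $|th'(t)|$ and $|t^2h''(t)|$ are at most $1$. We set $h(0)=0$; this value will always be multiplied by zero.

**Lemma 3.2.** *Put $\omega=1/(102\alpha)$, $t_n=\min\{\tau_n,1\}$ and $\theta_n=2\omega\lambda_nt_n^2\in[0,1)$. For each $h\in\mathcal H$ there are planar data on $C=[-1,1]\times[0,2]$ such that $\Xi_{\lambda,\mu}=[-1,1]\times\{0\}$ and*
$$W_{\lambda_n,\mu_n}(u,0)=\big((1-\theta_n)u+\theta_nh(t_n),\,0\big),\quad|u|\le1.\tag{3.1}$$

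*Proof.* On $[-1,1]^2$ define
$$f(u,t)=t^2\big[35+(u-h(t))^2\big].$$
For $t\ne0$ write $d=u-h(t)$ and $b=th'(t)$, so that $|d|\le2$ and $|b|\le1$. Then
$$f_u=2t^2d,\qquad f_t=2t(35+d^2-db),$$
$$f_{uu}=2t^2,\qquad f_{ut}=t(4d-2b),\qquad f_{tt}=70+2d^2-8db+2b^2-2d\,t^2h''(t).$$
Thus $f$ is $C^1$, with $\nabla f(u,0)=0$ and $|f_t|\le100$. For $t\neq0$ we have $|f_{ut}|\le10|t|$ and $50\le f_{tt}\le100$. So the Hessian there has nonnegative determinant and trace at most $102$, and hence lies between $0$ and $102I$.

A segment either lies in the line $t=0$ or meets it at most once. Integration along segments therefore gives $\nabla f(x)-\nabla f(x')=V(x-x')$, where $V$ is a symmetric matrix, depending on $x,x'$, with $0\le V\le102I$. Consequently $f$ is convex and $\omega\nabla f$ is $\alpha$-inverse strongly monotone.

Put $N=100\omega+2/\min\{\lambda,\inf_n\lambda_n\}$ and
$$A(u,s)=\omega\nabla f(u,s-1)+N\mathbf e,\qquad B\equiv-\mathbf e/\mu.$$
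By the choice of $N$, the mappings $P_C(I-\lambda_nA)$ and $P_C(I-\lambda A)$ send $C$ into its bottom side. Moreover, $P_C(I-\mu_nB)(u,0)=(u,1+t_n)$. The formula for $f_u$ now gives (3.1). The same computation with steps $(\lambda,\mu)$ shows that $W_{\lambda,\mu}$ fixes every point of the bottom side. ∎

The following result contains the necessity argument. In it, no limit of the steps is prescribed.

**Proposition 3.1.** *Let $w_n\in(0,1]$ and $\inf w_n>0$. Suppose that the iteration*
$$x_{n+1}=x_n+w_n(W_{\lambda_n,\mu_n}x_n-x_n)\tag{3.2}$$
*converges for all planar data and all $x_0\in C$. Then the steps converge to a pair $(\lambda,\mu)$. Relative to this pair, $\sum\tau_n^2<\infty$ and the series $\sum w_n\eta_n$ converges.*

*Proof.* We establish the three assertions in turn.

**Step 1.** *The steps converge.*

Convergence of (3.2) implies $v_n-x_n\to0$. Two distinct cluster points of the steps would therefore contradict Lemma 3.1. Let $(\lambda,\mu)$ be the limit of the steps. Lemma 3.1(ii) also shows that the limit of (3.2) always belongs to $\Xi_{\lambda,\mu}$.

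**Step 2.** $\sum\tau_n^2<\infty$.

Suppose not. Then $t_n\to0$ and $\sum w_n\theta_n=\infty$. For the data of Lemma 3.2 and $x_0=0$, we have $x_n=(u_n,0)$, where
$$u_{n+1}=(1-w_n\theta_n)u_n+w_n\theta_nh(t_n).\tag{3.3}$$
If $h$ is constant on a punctured neighborhood of $0$, then $u_n$ tends to that constant.

A function $h(t)=\chi(\log|t|)$ belongs to $\mathcal H$ whenever $\chi$ is $C^2$, $|\chi|\le1$ and $|\chi'|,|\chi''|\le\frac12$. Such a $\chi$ can pass from either constant value $\pm1$ to the other over a sufficiently long interval.

Start with $h_0=1$ on $\mathbf R\setminus\{0\}$. Suppose that $h_j\in\mathcal H$ equals $(-1)^j$ for $0<|t|\le r_j$. Choose $n_j$, larger than all indices chosen before, such that the solution of (3.3) for $h_j$ satisfies $(-1)^ju_{n_j}>\frac12$. Next choose $0<r_j'<\min\{r_j,2^{-j}\}$ smaller than every nonzero $|t_n|$ with $n<n_j$. Finally, let $h_{j+1}\in\mathcal H$ agree with $h_j$ for $|t|\ge r_j'$ and equal $(-1)^{j+1}$ for $0<|t|\le r_{j+1}$, where $r_{j+1}<r_j'$ is small enough.

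These functions stabilize away from zero to some $h\in\mathcal H$, and $h=h_j$ for $|t|\ge r_j'$. The solutions of (3.3) for $h$ and for $h_j$ thus coincide up to index $n_j$. So the solution for $h$ satisfies $(-1)^ju_{n_j}>\frac12$ for every $j$, contrary to the assumed convergence.

**Step 3.** *The sums $E_n=\sum_{i<n}w_i\eta_i$ are bounded.*

Otherwise $\sup_n\varsigma E_n=\infty$ for some sign $\varsigma\in\{-1,1\}$. Put $g=\varsigma\mathbf e$, $C=[-1,1]\times[-5,5]$ and
$$\ell_j(u,s)=s-4^{-j}\big(2+(-1)^ju\big),\quad j\ge0.$$
Then $\ell_0\le\ell_1\le\cdots$ on $C$, and $\|\nabla\ell_j\|^2\le2$. Write $\ell_j^+=\max\{\ell_j,0\}$. For coefficients $c_j\ge0$ with $\sum c_j\le1/(2\beta)$, define
$$f=\frac12\sum_jc_j(\ell_j^+)^2,\qquad A\equiv g/\lambda,\qquad B=\nabla f-g/\mu.$$
These are planar data, since the Cauchy–Schwarz inequality gives
$$\beta\|Bx-Bx'\|^2\le\sum_jc_j\big(\ell_j^+(x)-\ell_j^+(x')\big)^2\le\langle Bx-Bx',x-x'\rangle.$$

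Start (3.2) at $x_0=0$. We claim that if $c_0,\dots,c_J>0$ and all later coefficients vanish, then
$$x_n\to p_J:=\big((-1)^J,\,3\cdot4^{-J}\big).\tag{3.4}$$
Let
$$\Pi=\{x\in C:\ x+g\in C,\ \ell_J(x)\le0\}.$$
The point $p_J$ is the unique maximizer of $s$ on $\Pi$, and $(p_J,p_J+g)$ solves (1.1).

By Step 1, $x_n\to\bar x\in\Xi_{\lambda,\mu}$. Put $d=p_J-\bar x$. By Lemma 2.5, the second component associated with $\bar x$ is $\bar x+g$, that is,
$$\bar x+g=P_C\big(\bar x+g-\mu\nabla f(\bar x)\big).$$
Testing this projection at $p_J+g$ gives $\langle\nabla f(\bar x),d\rangle\ge0$. By convexity, $f(\bar x)\le f(p_J)=0$, so $\bar x\in\Pi$.

We have $z_n\to\bar x+g$, $v_n\to\bar x$ and
$$v_n-x_n=\eta_ng-\mu_n\nabla f(x_n)-\nu_n-\nu_n',$$
where $\nu_n$ and $\nu_n'$ lie in the normal cones to $C$ at $z_n$ and $v_n$, respectively. For all large $n$, the following hold:

- Every side of $C$ containing $z_n$ contains $\bar x+g$. Since $p_J+g\in C$, it follows that $\langle\nu_n,d\rangle\le0$.
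- Every side of $C$ containing $v_n$ contains $\bar x$, so $\langle\nu_n',d\rangle\le0$.
- If $j\le J$ and $\ell_j(x_n)>0$, then $\ell_j(\bar x)=0$, so $\langle\nabla\ell_j,d\rangle=\ell_j(p_J)\le0$. Hence $\langle\nabla f(x_n),d\rangle\le0$.

Thus, for large $n$,
$$\langle x_{n+1}-x_n,d\rangle\ge\varsigma w_n\eta_n\langle\mathbf e,d\rangle.$$
The partial sums on the left are bounded, whereas $\sup\varsigma E_n=\infty$. Therefore $\langle\mathbf e,d\rangle\le0$, which forces $\bar x=p_J$. This proves (3.4).

We now choose infinitely many positive coefficients, beginning with $c_0=1/(4\beta)$. Given $c_0,\dots,c_J$, use (3.4) to find $n_J$, larger than all indices chosen before, such that the iteration for this finite sum satisfies $(-1)^Ju_{n_J}>\frac34$.

By nonexpansiveness, replacing $B$ by $\tilde B$ changes $x_n$ by at most $2\beta n\sup_C\|B-\tilde B\|$. Hence there is $b_J>0$ such that $(-1)^Ju_{n_J}>\frac12$ for every admissible continuation with $\sum_{j>J}c_j\le b_J$. Set $c_{J+1}=\frac12\min\{c_J,b_J\}$.

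The resulting sequence has $\sum c_j\le1/(2\beta)$ and $\sum_{j>J}c_j\le b_J$ for every $J$. Its iteration therefore diverges, a contradiction.

**Step 4.** *The sequence $\{E_n\}$ converges.*

Take $A\equiv\mathbf e/\lambda$, $B\equiv-\mathbf e/\mu$, $x_0=0$ and $C=[-L,L]^2$. By Step 3, we can choose $L$ so large that no projection is ever active. Then $x_n=E_n\mathbf e$, and this sequence converges by hypothesis. ∎

**Theorem 3.1.** *Let $(\lambda,\mu)$ and all $(\lambda_n,\mu_n)$ lie in a compact subset of $(0,2\alpha)\times(0,2\beta)$. The following are equivalent.*

(a) $\displaystyle\sum_n\Big|\frac{\lambda_n}{\mu_n}-\frac\lambda\mu\Big|<\infty$ *and* $\displaystyle\sum_n(\mu_n-\mu)^2<\infty$.

(b) *For all data, all Lipschitz $Q:C\to H$, all $x_0\in C$, and all controls satisfying (1.3) and $\sum\alpha_n<\infty$, the sequence $\{x_n\}$ of Algorithm I converges weakly to some $\hat x\in K$.*

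(c) *Assertion (b) holds for planar data and controls with $\alpha_n=\gamma_n=0$ and $\delta_n\in\{\frac14,\frac12,\frac34\}$.*

*When these hold, we also have in (b) that $y_n\rightharpoonup\hat x$ and $z_n\rightharpoonup\hat y$, where $(\hat x,\hat y)$ solves (1.1).*

*Proof.* **Step 1.** (a) implies (b).

The mappings $Q$ and $A$ are bounded on $C$, so
$$\|y_n-v_n\|\le\alpha_n\|Qx_n-z_n+\lambda_nAz_n\|\le M\alpha_n.$$
For $p\in K$ and large $n$, inequality (2.4) yields
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-cR_n+M(\varepsilon_n+\alpha_n).$$
The last term is summable. Hence $\lim\|x_n-p\|$ exists and $\sum R_n<\infty$. Lemmas 2.6(ii) and 2.3 give $x_n\rightharpoonup\hat x\in K$. Since $y_n-x_n\to0$ and $z_n-x_n\to g$, the final assertion of the theorem holds with $\hat y=\hat x+g$.

**Step 2.** (b) implies (c), and (c) implies (a).

The first implication is immediate. Under (c), Algorithm I is (3.2) with $w_n=\delta_n$. By Lemma 3.1, the steps have no cluster point other than $(\lambda,\mu)$. Apply Proposition 3.1 to the two choices
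$$w_n=\tfrac12\qquad\text{and}\qquad w_n=\tfrac12+\tfrac14\operatorname{sgn}\eta_n.\tag{3.5}$$
It gives $\sum\tau_n^2<\infty$. Subtracting the two convergent series gives $\sum|\eta_n|<\infty$. ∎

**Remark 3.1.** The controls in (c) satisfy every requirement of Theorem 1.1(i), so condition (a) is also exact for that theorem as originally stated. In the construction of Lemma 3.2 with $h=1$ off zero, $\Xi_{\lambda,\mu}$ is a segment, whereas $\Xi_{\lambda,\mu'}=\{(1,0)\}$ for $\mu'\ne\mu$. Thus the bijections required in [10, 11] need not exist.

The criterion extends to cycles of any length.

**Corollary 3.1.** *Let $m\ge2$, and let the vectors $(r_{1,n},\dots,r_{m,n})$ lie in a compact subset of $\prod_{i=1}^m(0,2\kappa_i)$. For $\Theta_i,\varphi_i$ as in Lemma 2.1 and $\kappa_i$-inverse strongly monotone mappings $D_i:C\to H$, consider*
$$x_{n,0}=x_n,\qquad x_{n,i}=T^{(\Theta_i,\varphi_i)}_{r_{i,n}}(I-r_{i,n}D_i)x_{n,i-1},\qquad x_{n+1}=x_n+w_n(x_{n,m}-x_n).$$
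*This iteration converges weakly for all such $C,\Theta_i,\varphi_i,D_i$, all $x_0\in C$, and all weights $w_n\in(0,1]$ with $\inf w_n>0$ if and only if the limits $r_i=\lim_nr_{i,n}$ exist and*
$$\sum_n(r_{1,n}-r_1)^2<\infty,\qquad\sum_n\Big|\frac{r_{i,n}}{r_{1,n}}-\frac{r_i}{r_1}\Big|<\infty\quad(2\le i\le m).$$
*If each ratio $r_{i,n}/r_{1,n}$ is eventually monotone, the same equivalence holds for every single such weight sequence, including $w_n\equiv1$.*

*Proof.* For necessity, set the data of all steps except the first and the $i$th equal to zero. Those steps then act as the identity on $C$. Apply Proposition 3.1 with the weights (3.5). If the ratio is eventually monotone, then $\eta_n$ eventually has one sign, so one weight sequence suffices.

For sufficiency, let $U$ be the composition of the $m$ steps with parameters $r_i$. It is a nonexpansive self-mapping of $C$, so it has a fixed point. Take any $p_0\in\operatorname{Fix}(U)$, and let $p_1,\dots,p_m=p_0$ be its successive images. Put
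$$g_i=p_i-p_{i-1},\qquad a_i=x_{n,i}-p_i,\qquad\tau_{i,n}=r_{i,n}/r_i-1.$$
Since $\sum_i g_i=0$,
$$\sum_i\tau_{i,n}\langle g_i,a_i\rangle=\sum_i(\tau_{i,n}-\tau_{1,n})\langle g_i,a_i\rangle+\tau_{1,n}\sum_i\langle g_i,a_i-a_0\rangle.$$
Sum (2.1) over the cycle, bound $\|a_i-a_0\|$ by $\sum_l\|a_l-a_{l-1}\|$, and use Young's inequality. This gives
$$\|a_m\|^2\le\|a_0\|^2-c\|a_m-a_0\|^2+M\Big(\tau_{1,n}^2+\sum_i|\tau_{i,n}-\tau_{1,n}|\Big),$$
and the last term is summable in $n$. Because
$$\|x_{n+1}-p_0\|^2\le(1-w_n)\|a_0\|^2+w_n\|a_m\|^2,$$
the limit of $\|x_n-p_0\|$ exists and $x_{n,m}-x_n\to0$. As in (2.2), $x_{n,m}-Ux_n\to0$. Lemmas 2.2 and 2.3 finish the proof. ∎

In particular, suppose that all $m$ equations use one common step $r_n$ from a compact subset of $(0,2\min_i\kappa_i)$. The unrelaxed cyclic forward-backward method then converges weakly on every such problem exactly when $\sum(r_n-r)^2<\infty$ for some $r$.

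**Remark 3.2.** For one fixed weight sequence and ratio errors of changing sign, Proposition 3.1 gives only convergence of $\sum w_n\eta_n$. We do not assert that absolute convergence is necessary in that narrower setting.

## 4. Strong Convergence Theorem

Fix $\alpha_n\in[0,1]$ with $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Let $m(n)$ be the least integer $m\ge n$ with $\sum_{i=n}^m\alpha_i\ge1$, and put
$$\mathcal I_n=\{n,\dots,m(n)\}.$$
Then $1\le\sum_{i\in\mathcal I_n}\alpha_i\le2$.

**Lemma 4.1.** *Let $a_n,\xi_n\ge0$ and $0<c\le1$. If $a_{n+1}\le(1-c\alpha_n)a_n+\xi_n$ for large $n$, and $\sum_{i\in\mathcal I_n}\xi_i\to0$, then $a_n\to0$.*

*Proof.* Choose $n_0$ large and put $n_{j+1}=m(n_j)+1$. Then $a_{n_{j+1}}\le e^{-c}a_{n_j}+o(1)$, so $a_{n_j}\to0$. For $n\in\mathcal I_{n_j}$ we have $a_n\le a_{n_j}+\sum_{i\in\mathcal I_{n_j}}\xi_i$, and the conclusion follows. ∎

**Theorem 4.1.** *Let $(\lambda,\mu)$ and all $(\lambda_n,\mu_n)$ lie in a compact subset of $(0,2\alpha)\times(0,2\beta)$, and let $\{\alpha_n\}$ be as above. The following are equivalent.*

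(a) $\displaystyle\lim_{n\to\infty}\sum_{i\in\mathcal I_n}\Big(\Big|\frac{\lambda_i}{\mu_i}-\frac\lambda\mu\Big|+(\mu_i-\mu)^2\Big)=0$.

(b) *For all data, all $\rho$-contractions $Q:C\to C$ with $\rho<1$, all $x_0\in C$, and all $\beta_n,\gamma_n,\delta_n$ satisfying (1.3), the sequence $\{x_n\}$ of Algorithm II converges strongly to the unique point $x^*=P_KQx^*$.*

(c) *Assertion (b) holds for planar data with $0\in C$, for $Q\equiv0$, and for controls with $\gamma_n=0$ and $\delta_n\in\{\frac14,\frac12,\frac34\}$.*

*When these hold, we also have in (b) that $y_n\to x^*$ and $z_n\to y^*$, where $(x^*,y^*)$ solves (1.1).*

*Proof.* Steps 1–3 show that (a) implies (b). Since (b) clearly implies (c), Step 4 completes the equivalence.

**Step 1.** *A recursive estimate.*

The set $K$ is nonempty, closed and convex, so the contraction $P_KQ$ has a unique fixed point $x^*$. Condition (a) gives $\varepsilon_n\to0$. Also $y_n-v_n=\alpha_n(Qx_n-v_n)\to0$. Put $a_n=\|x_n-x^*\|^2$ and
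$$b_n=(1-\rho)a_n+\langle Qx_n-v_n,y_n-x^*\rangle+\|Qx_n-v_n\|\,\|y_n-Sy_n\|.$$
The sequence $\{b_n\}$ is bounded. By (2.4), for large $n$,
$$a_{n+1}\le\big(1-2(1-\rho)\delta_n\alpha_n\big)a_n+M\varepsilon_n+\xi_n,\tag{4.1}$$
where $\xi_n=\max\{0,\,2\alpha_n\delta_nb_n-cR_n\}$.

**Step 2.** *For each $\zeta>0$, we have $\xi_n\le\zeta\alpha_n$ for all large $n$.*

Otherwise, along a subsequence, $b_n>\zeta/2$ and $cR_n\le2\alpha_n\delta_nb_n\to0$. By Lemma 2.6(ii), a further subsequence satisfies $x_n\rightharpoonup\bar x\in K$. Along it,
$$\begin{aligned}b_n&=(1-\rho)a_n+\langle Qx_n-x_n,x_n-x^*\rangle+o(1)\\&\le\langle Qx^*-x^*,x_n-x^*\rangle+o(1).\end{aligned}$$
The right side tends to $\langle Qx^*-x^*,\bar x-x^*\rangle\le0$, a contradiction.

**Step 3.** *Convergence.*

By (a) and Step 2, $\sum_{i\in\mathcal I_n}(M\varepsilon_i+\xi_i)\to0$. Since $\liminf\delta_n>0$, Lemma 4.1 applies to (4.1) and gives $x_n\to x^*$. Then (2.3) gives $v_n\to x^*$ and $z_n\to x^*+g=:y^*$. Hence $y_n\to x^*$ as well.

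**Step 4.** (c) implies (a).

Under (c), with $w_n=\delta_n$, the algorithm reads
$$x_{n+1}-x_n=w_n(1-\alpha_n)(v_n-x_n)-w_n\alpha_nx_n.\tag{4.2}$$
Convergence of $\{x_n\}$ forces $v_n-x_n\to0$. Lemma 3.1 therefore shows that $(\lambda_n,\mu_n)\to(\lambda,\mu)$.

If $0\in\Xi_{\lambda,\mu}$, then $x^*=0$ and so $x_n\to0$. Summing (4.2) over $\mathcal I_n$ then gives
$$\sum_{i\in\mathcal I_n}w_i(1-\alpha_i)(v_i-x_i)=x_{m(n)+1}-x_n+\sum_{i\in\mathcal I_n}w_i\alpha_ix_i\to0.\tag{4.3}$$

First take $C=[-2,2]^2$, $A\equiv\mathbf e/\lambda$ and $B\equiv-\mathbf e/\mu$. Then $0\in\Xi_{\lambda,\mu}$, and $v_i-x_i=\eta_i\mathbf e$ for large $i$. Use both choices (3.5) in (4.3) and subtract. Since $\alpha_i\to0$, we obtain $\sum_{i\in\mathcal I_n}|\eta_i|\to0$.

Next take the data of Lemma 3.2 with $h=1$ off zero, and let $x_0=0$ and $w_n=\frac12$. Again $0\in\Xi_{\lambda,\mu}$, so $x_i=(u_i,0)\to0$. For large $i$, the first coordinate of $v_i-x_i$ is
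$$\theta_i(1-u_i)\ge\omega\lambda_i\tau_i^2.$$
Thus (4.3) gives $\sum_{i\in\mathcal I_n}\tau_i^2\to0$. Together, the two limits prove (a). ∎

**Remark 4.1.** Condition (a) holds if $\varepsilon_n=o(\alpha_n)$ or if $\sum\varepsilon_n<\infty$. It fails if $\varepsilon_n\ge c\alpha_n$ for all large $n$. The controls in (c) satisfy the requirements of Theorem 1.1(ii), so (a) is exact for that theorem too. Planar data are systems of variational inequalities, so it is also exact for the method of Yao, Liou and Kang [5].

**Corollary 4.1.** *Under the standing assumption on the steps, suppose that $|\mu_n-\mu|$ and $|\lambda_n/\mu_n-\lambda/\mu|$ have exact orders $n^{-p}$ and $n^{-q}$, respectively, where $p,q>0$. Allow $q=\infty$ when the ratio is identically $\lambda/\mu$.*

(i) *Assertion (b) of Theorem 3.1 holds if and only if $p>\frac12$ and $q>1$.*

(ii) *For $\alpha_n=(n+1)^{-a}$ with $0<a\le1$, assertion (b) of Theorem 4.1 holds if and only if $p>\frac a2$ and $q>a$.*

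*Proof.* The exact order of $\varepsilon_n$ is $n^{-\min\{2p,q\}}$. Apply Theorems 3.1 and 4.1 and Remark 4.1. ∎
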